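# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF THE KNOWLEDGE GRADIENT POLICY FOR LINEAR PROGRAMS WITH GAUSSIAN BELIEFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear program (LP) has a nonempty bounded feasible region and a multivariate Gaussian prior on its objective coefficients, which can be measured one at a time with independent Gaussian noise of known variance. Ryzhov and Powell proved that, if the region is full-dimensional, the expected opportunity cost of the knowledge gradient policy tends to zero as the number $N$ of measurements grows. We prove this theorem from one elementary inequality, which bounds the value of perfect information in terms of the value of the best single measurement. The proof uses no limiting posterior, martingale convergence theorem, or continuity argument. It holds for feasible regions of any dimension and for singular priors, and it bounds the expected opportunity cost by $O((\log N)^{-1/4})$, with a constant depending on the problem data.

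**Key words.** optimal learning, knowledge gradient, linear programming, value of information

**AMS subject classifications.** 90C05, 90C15, 62L05

## 1. Introduction

Let an LP be given as

$$
V(c)=\max_{x\in\mathcal A}\ c^Tx,\qquad \mathcal A=\{x\in\mathbb R^M \mid Ax=b,\ x\ge 0\},\tag{1.1}
$$

where $\mathcal A$ is known, nonempty, and bounded, but the objective vector is known only through a Gaussian prior. Before committing to a solution, a decision-maker may take $N$ measurements, each revealing one coefficient up to Gaussian noise. The knowledge gradient (KG) policy spends each measurement where it most increases the expected value of the decision that would be made immediately afterward. Ryzhov and Powell [10] introduced this problem. Their main theorem states that, for a full-dimensional polytope $\mathcal A$, the policy is *asymptotically optimal*: its expected value converges to the value attainable with perfect information.

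The KG method originates in ranking and selection [7], where asymptotic optimality was established for independent beliefs in [5] and for correlated beliefs in [6]. The proof in [10] invokes the general consistency theorem of [4]. Checking the hypotheses of that theorem takes a breakpoint formula for a parametric LP, a description of the beliefs at which information has no value, continuity properties of three functions of the beliefs, and a construction of neighborhoods in which the policy cannot stall.

The simplest earlier route known to us is the supermartingale method of Bect, Bachoc, and Ginsbourger [1]. One shows that the expected one-step gains are summable, that the posterior converges almost surely, and that the gain vanishes at the limiting posterior. One then shows that zero gain implies zero opportunity cost, and returns to expectations by uniform integrability. Related consistency results, for objectives that are linear combinations of separately measured quantities, appear in [2, 12]. Finite-budget guarantees for KG have been obtained under submodularity assumptions [13] and for independent alternatives [8]; see [11] for a recent discussion.

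Our proof keeps the summability step of [1] and replaces all the others with one inequality, valid at every finite time. The inequality is a quantitative form of the principle that zero gain leaves no relevant uncertainty, found in [1, section 4.3] and [10, Proposition 4.2]. Its right-hand side is linear in two random variables whose means are easy to bound, so taking expectations finishes the proof. Two other ingredients have precedents. Bounding a squared regret by a one-step gain resembles the information-ratio analysis of [9], and the device of selecting a time at which the gain is small is used in [3].

Our contributions are as follows. (1) After stating the model and the policy in sections 2 and 3, we give in section 4 a self-contained proof of the theorem of [10]. Beyond Gaussian conditioning, it needs only the Jensen and Cauchy–Schwarz inequalities. (2) The same proof removes the assumption of full dimension, which any nontrivial equality constraint in (1.1) violates. Section 5 shows that, in this generality, KG need not learn every coefficient. (3) The proof gives an explicit bound for every budget $N\ge3$. The bound decays slowly, and we do not claim that it is sharp.

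## 2. Mathematical model

Throughout, $\mathcal A$ may be any nonempty compact subset of $\mathbb R^M$, and $V(c)=\max_{x\in\mathcal A}c^Tx$. Let $x^*(c)$ be a maximizer, chosen measurably. The *width* of $\mathcal A$ in the direction $c$ is

$$
W(c)=\max_{x,x'\in\mathcal A}c^T(x-x').
$$

The functions $V$ and $W$ are convex and grow at most linearly, so all expectations below are finite.

The true objective vector is $c^{true}\sim\mathcal N(c^0,\Sigma^0)$, where $\Sigma^0$ is positive semidefinite. At time $n=0,1,\dots$, a policy selects an index $j^n$ and observes

$$
\hat c^{n+1}=c^{true}_{j^n}+\sqrt{\lambda_{j^n}}\,\varepsilon^{n+1}.
$$

The variances $\lambda_j\ge0$ are known, and $\varepsilon^1,\varepsilon^2,\dots$ are standard normal, independent of each other and of $c^{true}$. The index $j^n$ is measurable with respect to the sigma-algebra $\mathcal F^n$ generated by the first $n$ observations and by any independent randomization used to break ties. We write $\mathbb E^n=\mathbb E(\cdot\mid\mathcal F^n)$.

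Given $\mathcal F^n$, the vector $c^{true}$ has a Gaussian distribution $\mathcal N(c^n,\Sigma^n)$. With $e_j$ denoting the $j$th unit vector, put

$$
\Delta c^n_j=\frac{\Sigma^ne_j}{\sqrt{\lambda_j+\Sigma^n_{jj}}}.\tag{2.1}
$$

If the denominator is zero, then $\Sigma^ne_j=0$, and we set $\Delta c^n_j=0$. The standard updating equations (see, e.g., [6]) are

$$
c^{n+1}=c^n+Z^{n+1}\Delta c^n_{j^n},\qquad
\Sigma^{n+1}=\Sigma^n-\Delta c^n_{j^n}(\Delta c^n_{j^n})^T,\tag{2.2}
$$

where $Z^{n+1}$ is standard normal given $\mathcal F^n$. They are the Gaussian conditioning formulas for an observation with variance $\lambda_j+\Sigma^n_{jj}$ and covariance $\Sigma^ne_j$ with $c^{true}$, where $j=j^n$. In particular, $u^T\Sigma^nu$ is nonincreasing in $n$ for every vector $u$.

The *value of perfect information* at time $n$, and its mean, are

$$
\bar g^n=\mathbb E^nV(c^{true})-V(c^n),\qquad
G^n=\mathbb E\bar g^n=\mathbb EV(c^{true})-\mathbb EV(c^n).
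$$

Since $c^n=\mathbb E^nc^{true}$, we have $\bar g^n=\min_{x\in\mathcal A}\mathbb E^n\big(V(c^{true})-(c^{true})^Tx\big)$, and the minimum is attained at $x^*(c^n)$. Thus $G^N$ is the expected opportunity cost of the best decision available after $N$ measurements. Asymptotic optimality, as defined in [10, (4.1)–(4.2)], means that $G^N\to0$.

Our bound involves two finite constants determined by the problem data:

$$
K=\mathbb EW(c^{true}),\qquad
L=\max_{x,x'\in\mathcal A}\sum_{j=1}^M|x_j-x'_j|\sqrt{\lambda_j+\Sigma^0_{jj}}.\tag{2.3}
$$

**Proposition 2.1.** *Under any policy, $\bar g^n\ge0$ and $\mathbb EW(c^n)\le K$ for all $n$. Moreover, $G^0\le K$.*

*Proof.* The first two claims are Jensen's inequality for $V$ and $W$. For the third, take expectations in $V(c^{true})-(c^{true})^Tx^*(c^0)\le W(c^{true})$. □

## 3. The knowledge gradient policy

The KG factor of coefficient $j$ is the conditional expected increase in $V(c^n)$ when $j$ is measured next. By (2.2), it equals

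$$
\nu^n_j=\mathbb E^nV(c^n+Z\Delta c^n_j)-V(c^n),\tag{3.1}
$$

where $Z$ is standard normal and independent of $\mathcal F^n$. Jensen's inequality gives $\nu^n_j\ge0$. The KG policy measures an index attaining $\nu^n=\max_j\nu^n_j$, with any rule for breaking ties.

**Proposition 3.1.** *Under the KG policy, $G^n$ is nonincreasing. For every $N\ge1$, there is a deterministic $n<N$ with $\mathbb E\nu^n\le K/N$.*

*Proof.* The policy satisfies $\mathbb E^nV(c^{n+1})-V(c^n)=\nu^n$, so $G^n-G^{n+1}=\mathbb E\nu^n\ge0$. Summing and using Proposition 2.1, we get $\sum_{n=0}^{N-1}\mathbb E\nu^n=G^0-G^N\le K$. □

## 4. Asymptotic optimality

The idea is as follows. If perfect information is valuable, then the comparison between the current solution and some competitor must be uncertain. That comparison is a linear combination of the coefficients, so it is correlated with at least one of them. A sufficiently surprising measurement of this coefficient overturns the current solution, and so the measurement has value. Section 4.1 states this reasoning as an inequality, and section 4.2 takes its expectation.

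### 4.1. The basic inequality

Let $\Phi$ be the standard normal distribution function, and let

$$
\sigma_n^2=\max_{x\in\mathcal A}\ \big(x-x^*(c^n)\big)^T\Sigma^n\big(x-x^*(c^n)\big)
$$

be the largest posterior variance of a comparison with the current solution.

**Lemma 4.1.** *Under any policy, for all $n\ge0$ and $t>0$,*

$$
\frac{(\bar g^n)^2}{M}\ \le\ \sigma_n^2\ \le\ \frac Lt\left(W(c^n)+\frac{\nu^n}{\Phi(-t)}\right).\tag{4.1}
$$

*Proof.* Condition on $\mathcal F^n$ and drop the index $n$. The set $\mathcal D=\mathcal A-x^*(c)$ contains $0$, and every $d\in\mathcal D$ satisfies $-W(c)\le c^Td\le0$. If $U$ is a random vector with mean zero, then $\mathbb E(c+U)^Tx^*(c)=V(c)$, and hence

$$
\mathbb EV(c+U)-V(c)=\mathbb E\max_{d\in\mathcal D}\,(c+U)^Td.\tag{4.2}
$$

First take $U=\Sigma^{1/2}Y$ with $Y\sim\mathcal N(0,I_M)$, so that the left-hand side of (4.2) is $\bar g$. By the Cauchy–Schwarz inequality, $(c+U)^Td\le Y^T\Sigma^{1/2}d\le\sigma\|Y\|$ for all $d\in\mathcal D$. Thus $0\le\bar g\le\sigma\,\mathbb E\|Y\|\le\sigma\sqrt M$, which proves the first inequality.

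For the second, choose $d\in\mathcal D$ with $d^T\Sigma d=\sigma^2$. Let $\beta=\max_i|d^T\Delta c_i|$, and let $j$ attain this maximum. By (2.1) and $\Sigma_{ii}\le\Sigma^0_{ii}$,

$$
\sigma^2=\sum_i d_i\,(d^T\Sigma e_i)=\sum_i d_i\sqrt{\lambda_i+\Sigma_{ii}}\;(d^T\Delta c_i)\le L\beta.\tag{4.3}
$$

Now take $U=Z\Delta c_j$ in (4.2), and keep only the points $0$ and $d$ in the maximum. Since $Z$ is symmetric and $c^Td\ge-W(c)$,

$$
\nu\ \ge\ \nu_j\ \ge\ \mathbb E\max\{0,\ \beta Z-W(c)\}\ \ge\ \Phi(-t)\,\big(\beta t-W(c)\big),
$$

where the last step restricts the expectation to the event $\{Z>t\}$. Solving for $\beta$ and substituting in (4.3) proves the second inequality. □

### 4.2. Main result

For $N\ge3$, define $t_N>0$ by $\Phi(-t_N)=1/N$. Then $t_N\to\infty$; more precisely, $t_N\sim\sqrt{2\log N}$.

**Theorem 4.2.** *In the Gaussian model of section 2, with any nonempty compact feasible region, the KG policy satisfies*

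$$
0\ \le\ \mathbb EV(c^{true})-\mathbb EV(c^N)\ \le\ \sqrt{\frac{2MLK}{t_N}}\qquad\text{for all }N\ge3.
$$

*In particular, $\lim_{N\to\infty}\mathbb EV(c^N)=\mathbb EV(c^{true})$.*

*Proof.* The lower bound follows from Proposition 2.1. By Proposition 3.1, we can choose $n<N$ with $\mathbb E\nu^n\le K/N$. Take expectations in (4.1) with $t=t_N$ to obtain

$$
\frac{(G^N)^2}{M}\le\frac{(G^n)^2}{M}\le\frac{\mathbb E\big[(\bar g^n)^2\big]}{M}\le\mathbb E\sigma_n^2
\le\frac{L}{t_N}\big(\mathbb EW(c^n)+N\,\mathbb E\nu^n\big)\le\frac{2LK}{t_N}.\tag{4.4}
$$

This is the upper bound. □

This completes the proof of the theorem of [10]. That paper also observes that, in the full-dimensional case, KG eventually learns the entire objective vector. This too follows from (4.4).

**Corollary 4.3.** *If, in addition, the affine hull of $\mathcal A$ is $\mathbb R^M$, then under the KG policy $c^N\to c^{true}$ in $L^2$ and $\Sigma^N\to0$ almost surely.*

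*Proof.* Let $u=x-x'$ with $x,x'\in\mathcal A$, and let $n<N$ be as in (4.4). By (2.2) and the triangle inequality through $x^*(c^n)$, we have $u^T\Sigma^Nu\le u^T\Sigma^nu\le4\sigma_n^2$. Therefore

$$
\mathbb E\Big[\big(u^T(c^{true}-c^N)\big)^2\Big]=\mathbb E\,u^T\Sigma^Nu\le\frac{8LK}{t_N}\to0.
$$

Such vectors $u$ span $\mathbb R^M$, so $\mathbb E\operatorname{tr}\Sigma^N=\mathbb E\|c^{true}-c^N\|^2\to0$. The traces are nonnegative and nonincreasing, so they tend to zero almost surely. Since $\Sigma^N$ is positive semidefinite, $\Sigma^N\to0$ as well. □

## 5. Examples

*An LP with equality constraints.* Let $\mathcal A=\{x\ge0\mid x_1+x_2=1,\ x_3=1\}$, with $\Sigma^0=I_3$ and $\lambda_j=1$ for all $j$. Then $V(c)=\max\{c_1,c_2\}+c_3$, and $\Sigma^n$ remains diagonal with positive diagonal entries. By (3.1), $\nu^n_3=0<\nu^n_1$ at every time. KG therefore never measures the third coefficient, and $\Sigma^n_{33}=1$ for all $n$. An argument that proceeds by showing $\Sigma^n\to0$ cannot cover this LP, while Theorem 4.2 does.

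*Inexact maximization.* Suppose that a policy guarantees only $\nu^n_{j^n}\ge\alpha\nu^n$, for a fixed $\alpha\in(0,1]$. Then $G^n-G^{n+1}\ge\alpha\mathbb E\nu^n\ge0$, so some $n<N$ satisfies $\mathbb E\nu^n\le K/(\alpha N)$. For $\alpha N>2$, repeat (4.4) with $t>0$ defined by $\Phi(-t)=1/(\alpha N)$. This gives $G^N\le\sqrt{2MLK/t}$, so such a policy is also asymptotically optimal.

## 6. Conclusion

For a linear objective on a compact feasible region, with Gaussian beliefs and measurements, the asymptotic optimality of KG follows from two facts. The expected one-step gains have a bounded sum, and by Lemma 4.1 a small expected gain forces a small expected opportunity cost. The lemma values a measurement only through a Gaussian tail event, which makes the proof short but the rate logarithmic. We have not determined the true rate of decay of the expected opportunity cost.
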